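# Nonexistence of solutions and the exact solvability threshold for the operator equation $X-A^*X^{-p}A=Q$ $(p>1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Brouwer's theorem, the matrix equation $X-A^*X^{-p}A=Q$ has a positive definite solution for every $A$ and every $Q>0$. We prove that this fails on infinite-dimensional Hilbert space for every $p>1$. If $A$ is self-adjoint and indefinite, the equation is solvable for all $Q>0$ exactly when $A$ is compact. Among the operators $A$ whose numerical range has $0$ as an interior point, an open dense set admits some $Q>0$ with no solution. We also find where the failure begins: all equations with $Q\ge I$ and $\|A\|^2\le\kappa$ are solvable if and only if $\kappa\le p^p/(p-1)^{p+1}$. The threshold is the same for $Q=I$. Up to this threshold we obtain residual and perturbation bounds that do not depend on the dimension.

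**Keywords:** operator equation; positive definite solution; nonexistence; essential numerical range; perturbation bound; backward error

## 1. Introduction

This paper concerns positive definite solutions of
$$X-A^*X^{-p}A=Q, \tag{1.1}$$
where $A,Q,X$ are bounded operators on a complex Hilbert space, $Q$ is positive definite and $p>1$. Equations of this kind originate in network theory [1] and, through the Riccati equation, in control and filtering.

For matrices, the case $p=1$ is treated in [5], the case $0<p<1$ in [12], and the case $p=2$, $Q=I$ in [18]. More general nonlinearities appear in [14], and a related operator equation in [4]. For $0<p\le1$, existence and uniqueness follow from a contraction argument in the Thompson metric (see [10]), which works equally well for operators.

For $p>1$, Li [11] gave a uniqueness criterion. She also derived a perturbation bound and condition numbers under the assumption $p\|A\|^2<\lambda_{\min}(Q)^{p+1}$. Existence needs no such assumption for matrices, because $X\mapsto Q+A^*X^{-p}A$ maps a compact convex set into itself. This leaves open whether existence is a property of the equation or a consequence of finite dimension.

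We show that it is a consequence of finite dimension. Put
$$\kappa_p=\frac{p^p}{(p-1)^{p+1}}.$$
For every $p>1$ we prove the following on a separable infinite-dimensional space.

1. If $A$ is self-adjoint and indefinite, then (1.1) is solvable for every $Q>0$ if and only if $A$ is compact.
2. Suppose that $0$ is interior to the numerical range of $A$, and that no nonzero multiple of $A$ is a compact perturbation of a self-adjoint operator. Then (1.1) has no solution for some $Q>0$.
3. All equations with $Q\ge I$ and $\|A\|^2\le\kappa$ are solvable if and only if $\kappa\le\kappa_p$. The same threshold holds with $Q=I$, or with $A$ a multiple of a Householder reflection or of the shift.

Kakutani [8] showed that Brouwer's theorem fails for general maps on Hilbert space. Here the map is prescribed, and only $Q$ may be chosen. Our construction is a nonlinear version of an eigenvalue dissolving into a continuum, as in Friedrichs' model [7]. Everywhere divergent series like the one in Lemma 2.5 occur in the study of rank-one perturbations [16]. Vectors with prescribed moments are a standard tool for essential numerical ranges; see [13].

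For integer $p$, the number $\kappa_p$ is the threshold of the scalar hard-core recursion [9]. The scalar change of variable behind our metric was used for that recursion in [15]. We extend it to operators by the method of positive definite functions [2, Chapter 5].

Section 2 collects lemmas. Section 3 contains the nonexistence theorem, which is the main result. Section 4 proves existence up to $\kappa_p$, and Section 5 gives the corresponding residual and perturbation bounds. Section 6 establishes the threshold, and Section 7 gives explicit examples.

The space $\mathcal H$ is separable and infinite-dimensional, except that Sections 4 and 5 allow any dimension. Inner products are linear in the first argument, and $uv^*$ is the operator $z\mapsto\langle z,v\rangle u$. We write $X>0$ if $X$ is positive and invertible. A *solution* always means a bounded $X>0$. The numerical range of $A$ is $W(A)$. The essential numerical range $W_e(A)$ is the set of limits of $\langle Au_n,u_n\rangle$ along orthonormal sequences.

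## 2. Preliminaries

**Lemma 2.1** [6]. *A self-adjoint operator $T$ is compact if and only if $W_e(T)=\{0\}$. Hence $W_e(A)$ lies on a line through $0$ if and only if $\operatorname{Im}(e^{i\phi}A)$ is compact for some real $\phi$.*

**Lemma 2.2.**

(i) [17] *The positive definite operators are complete in the metric*
$$d_T(S,T)=\sup_{v\ne0}\Big|\log\frac{\langle Sv,v\rangle}{\langle Tv,v\rangle}\Big|=\|\log(S^{-1/2}TS^{-1/2})\|,$$
*and convergence in $d_T$ implies norm convergence.*

(ii) [3] *Let $F$ be a self-map of a complete metric space with $\rho(Fx,Fy)\le\psi(\rho(x,y))$, where $\psi$ is continuous and $\psi(t)<t$ for $t>0$. Then $F$ has exactly one fixed point, and every orbit converges to it.*

**Lemma 2.3** [2, Chapter 5]. *The functions $t/\sinh t$ and $\sinh(\alpha t)/\sinh t$, $0<\alpha\le1$, are Fourier transforms of positive measures on $\mathbb R$, of masses $1$ and $\alpha$ respectively.*

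For $\xi,x>0$ define, by continuity when $\xi=x$,
$$r(\xi,x)=\frac{\xi-x}{x^{-p}-\xi^{-p}}=\frac{(\xi x)^{(p+1)/2}}{k\big(\frac12\log(\xi/x)\big)},\qquad k(t)=\frac{\sinh pt}{\sinh t}\ge p. \tag{2.1}$$

**Lemma 2.4.** *Let $q>0$ and let $J\subset(0,\infty)$ be a compact interval. For $\xi\ge q$ and $x\in J$, the functions $r/\xi$ and $\partial_xr/\xi$ lie between positive constants, and $\partial_x^2r/\xi$ is bounded.*

*Proof.* The formula $1/r=p\int_0^1(s\xi+(1-s)x)^{-p-1}ds$ shows that $r$ is smooth, with $r>0$ and $\partial_xr>0$. As $\xi\to\infty$, the function $r/\xi$ tends to $x^p$ in $C^2(J)$. ∎

**Lemma 2.5.** *Let $d\in\{1,2\}$, $0<\eta\le1$ and $\Omega=\{\tau\in\mathbb R^d:|\tau|<\eta\}$. There are points $\tau_j\in\Omega$ and numbers $b_j>0$, $j\ge1$, such that*
$$\sum_j\frac{b_j^2}{(\eta-|\tau_j|)^2}\le1,\qquad \sum_j\frac{b_j^2}{|\tau_j-\tau|^2}=\infty\quad\text{for every }\tau\in\Omega. \tag{2.2}$$

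*Proof.* For each $n\ge1$, list the points $\tau_j$ of $2^{-n}\mathbb Z^d\cap\Omega$ and give them the weights $b_j^2=n^{-2}2^{-dn}(\eta-|\tau_j|)^2$. The first series converges.

Fix $\tau\in\Omega$. Compare the contribution of level $n$ to the second series with the integral of $|y|^{-2}$ over $2^{-n}<|y|<(\eta-|\tau|)/2$. Since $d\le2$, this contribution is at least $c(\tau)/n$ for large $n$, with $c(\tau)>0$. So the second series diverges. Finally, rescale the weights by a common factor. ∎

## 3. Nonexistence of solutions of $X-A^*X^{-p}A=Q$ $(p>1)$

We start with a lemma that supplies the vectors used in the construction. For a unit vector $e$, define numbers $\gamma_k[e]$ recursively by
$$\langle A^{k+1}e,e\rangle=\sum_{i=0}^k\gamma_i[e]\,\langle A^{k-i}e,e\rangle,\qquad k\ge0. \tag{3.1}$$

**Lemma 3.1.** *Let $A\neq0$ and $\mu\pm\nu\in W_e(A)$. There are polynomials $\gamma_k(t)$, real if $A=A^*$, with the following properties.*

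(i) *$\gamma_0(t)=\mu+t\nu$, and $|\gamma_k(t)|,|\gamma_k'(t)|\le2(3\|A\|)^{k+1}$ on $[-1,1]$.*

(ii) *Given $t\in[-1,1]$, an integer $\ell$ and a finite-dimensional subspace $\mathcal F$, there are unit vectors $e\perp\mathcal F$ for which $\max_{k\le\ell}|\gamma_k[e]-\gamma_k(t)|$ is arbitrarily small.*

*Proof.* Take orthonormal sequences $u_n^\pm$ realizing $\mu\pm\nu$. After passing to subsequences, $\langle A^ku_n^\pm,u_n^\pm\rangle\to m_k^\pm$ for every $k$. Put
$$m_k(t)=\tfrac{1+t}2m_k^++\tfrac{1-t}2m_k^-,$$
and define $\gamma_k(t)$ from these moments as in (3.1). Equivalently,
$$\sum_{k\ge0}\gamma_k(t)z^{k+1}=1-\Big(\sum_{k\ge0}m_k(t)z^k\Big)^{-1}.$$
We have $m_0=1$ and $|m_k|,|m_k'|\le\|A\|^k$. Cauchy's estimates on $|z|=1/(3\|A\|)$ give (i).

For (ii), take $\sqrt{(1+t)/2}\,u_n^++\sqrt{(1-t)/2}\,u_{n'}^-$, with $n$ large and then $n'$ large. Project it onto $\mathcal F^\perp$ and normalize. Both sequences tend weakly to zero, so the first $\ell+1$ moments of this vector approach $m_k(t)$. ∎

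**Theorem 3.2.** *Let $p>1$, $\lambda,\mu>0$ and $-\lambda\in W(A)$. Suppose that one of the following holds:*

(a) *$A=A^*$ and $\mu\in W_e(A)$;*

(b) *$\mu\pm\nu\in W_e(A)$ for some $\nu\notin\mathbb R$.*

*Then, for every $q$ with*
$$0<q<q_*:=\big(\min\{\lambda,\mu\}^2/\kappa_p\big)^{1/(p+1)},$$
*there is $Q\ge qI$ for which (1.1) has no solution.*

The proof couples one vector $e_0$ weakly to vectors $e_j$ indexed by the points of Lemma 2.5. Any solution determines a scalar function $g$ on $\Omega$. The divergent series in (2.2) forbids zeros of $g$, while the convergent series forces one.

*Proof.* In case (a), put $\nu=0$, $d=1$, $\tau=s$ and $t=0$. In case (b), put $d=2$ and $\tau=(s,t)$.

We fix a sufficiently small $\eta$, and then take $\varepsilon\le\eta^2$ sufficiently small. The letters $c,C$ denote positive constants depending only on $p,A,\lambda,\mu,\nu,q$. Let $\tau_j=(s_j,t_j)$ and $b_j$ be given by Lemma 2.5. In particular, $\sum b_j^2\le1$.

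**Step 1. Construction of $Q$.** Set
$$K=k\Big(\frac{\log(\lambda/\mu)}{p+1}\Big)\ge p,\qquad x_0=(K\lambda^2)^{1/(p+1)},\qquad x_1=(K\mu^2)^{1/(p+1)}.$$
By (2.1),
$$r(x_0,x_1)=\lambda\mu,\qquad x_0-\lambda^2x_0^{-p}=x_0(1-1/K)\ge q_*,\qquad x_1-\mu^2x_1^{-p}\ge q_*. \tag{3.2}$$

Choose a unit vector $e_0$ with $\langle Ae_0,e_0\rangle=-\lambda$, and increasing integers $\ell_j$ with $2^{-\ell_j}\le\varepsilon^2b_j$. By Lemma 3.1, choose unit vectors $e_1,e_2,\dots$ successively so that
$$e_j\perp A^ke_i,\ A^{*k}e_i\quad(0\le i<j,\ 0\le k\le\ell_j+1),\qquad |\gamma_k[e_j]-\gamma_k(t_j)|\le\varepsilon^2b_j\quad(k\le\ell_j). \tag{3.3}$$
Since the $\ell_j$ increase, $A^ke_j\perp e_i$ for all $j\ge1$, $i\ne j$ and $k\le\ell_j+1$.

Let $P$ project onto the closed span of $e_0,e_1,\dots$, and put $P'=I-P$. Then $PAP$ is diagonal, with entries $-\lambda$ and $\gamma_0[e_j]$, where $|\gamma_0[e_j]-\mu|\le C\eta$. Define
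$$X_0=x_0e_0e_0^*+\sum_{j\ge1}(x_1+s_j)e_je_j^*+\varepsilon^{-1}P',\qquad B=\varepsilon\sum_{j\ge1}b_j(e_je_0^*+e_0e_j^*),$$
$$Q=X_0-A^*X_0^{-p}A+B.$$
By (3.2),
$$PQP\ge(q_*-C\eta)P,\qquad P'QP'\ge(\varepsilon^{-1}-C)P',\qquad\|PQP'\|\le C.$$
Thus $Q\ge qI$ for small $\eta$ and $\varepsilon$.

Suppose, for a contradiction, that a solution $X$ exists for arbitrarily small values of $\varepsilon$.

**Step 2. A linear equation for each $e_j$.** Put $Y=X-X_0$ and $Z=X_0^{-p}-X^{-p}$. Since $X\ge Q\ge qI$,
$$Y+A^*ZA=B,\qquad\|Y\|,\|Z\|\le C. \tag{3.4}$$
If $X_0u=xu$, then $Yu=(X-x)u$ and $Zu=(x^{-p}-X^{-p})u$. Hence
$$Yu=r(X,x)Zu. \tag{3.5}$$
In particular, $ZP'=GYP'$ with $G=r(X,\varepsilon^{-1})^{-1}$. Here $\|G\|\le1/r(q,\varepsilon^{-1})\le C\varepsilon$. Put $N=-A^*G$.

Fix $j\ge1$, and let $z_j=Ze_j$ and $u_k=(P'A)^ke_j$. For $k\le\ell_j$, induction using (3.3) shows that $u_k\in\operatorname{span}(e_j,\dots,A^ke_j)$ and that $PAu_k$ is a multiple of $e_j$. Expanding $A^{k+1}e_j$ and comparing with (3.1) identifies this multiple:
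$$Au_k=\gamma_k[e_j]\,e_j+u_{k+1}.$$
Applying (3.4) to $u_k$ therefore gives
$$Yu_k+\gamma_k[e_j]A^*z_j=NYu_{k+1}+\begin{cases}\varepsilon b_je_0,&k=0,\\0,&k\ge1.\end{cases}$$
Multiply by $N^k$, sum over $0\le k\le\ell_j$, and use (3.5):
$$\Big(r(X,x_1+s_j)+\sum_{k=0}^{\ell_j}\gamma_k[e_j]N^kA^*\Big)z_j=\varepsilon b_je_0+N^{\ell_j+1}Yu_{\ell_j+1}.$$

For $\tau\in\Omega$ define
$$S(\tau)=r(X,x_1+s)+(\mu+t\nu)A^*+E(t),\qquad E(t)=\sum_{k\ge1}\gamma_k(t)N^kA^*.$$
We may assume $\|N\|\le\frac12$ and $3\|A\|\|N\|\le\frac12$. Lemma 3.1 gives $\|E(t)\|+\|E'(t)\|\le C\varepsilon$. The tail of this series beyond $\ell_j$ and the vector $N^{\ell_j+1}Yu_{\ell_j+1}$ both have norm at most $C2^{-\ell_j}$. Together with (3.3), this yields
$$\|S(\tau_j)z_j-\varepsilon b_je_0\|\le C\varepsilon^2b_j. \tag{3.6}$$
In case (a), $S(\tau)$ is self-adjoint, because $N^kA^*=(-1)^k(AG)^kA$.

**Step 3. Reduction to a scalar function.** Write $\|u\|_X=\|X^{1/2}u\|$. For an operator $T$, write $T=O_X(\eta)$ if $\|X^{-1/2}TX^{-1/2}\|\le C\eta$. From (3.4) and $X\ge qI$ we get $\varepsilon^{-1}P'\le X_0\le CX$, and
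$$\|u\|\le C\|u\|_X,\qquad\|e_0\|_X\le C,\qquad\|X^{-1/2}P'\|\le C\sqrt\varepsilon. \tag{3.7}$$

Introduce the self-adjoint operators
$$D=-\lambda e_0e_0^*+\mu(P-e_0e_0^*),\quad R=r(X,x_1),\quad R_1=\partial_xr(X,x_1),\quad S_0=R+\mu D.$$
Lemma 2.4 places both $R$ and $R_1$ between $cX$ and $CX$. By (3.7) and $\varepsilon\le\eta^2$, we have $A^*=D+O_X(\eta)$. Consequently, on $\Omega$,
$$S=S_0+O_X(\eta),\qquad\partial_sS=R_1+O_X(\eta),\qquad\partial_tS=\nu D+O_X(\eta). \tag{3.8}$$

The operator $D$ is nonnegative on $e_0^\perp$. For small $\eta$ it follows that
$$\operatorname{Re}\langle S(\tau)u,u\rangle\ge c\|u\|_X^2\qquad(u\perp e_0), \tag{3.9}$$
and the same holds for $S_0$. So the compressions of these operators to $e_0^\perp$ are invertible. There are thus unique vectors $w(\tau),\tilde w(\tau),w_0\in e_0+e_0^\perp$ and scalars $g(\tau),g_0$ such that
$$S(\tau)w(\tau)=g(\tau)e_0,\qquad S(\tau)^*\tilde w(\tau)=\overline{g(\tau)}e_0,\qquad S_0w_0=g_0e_0.$$
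The first two scalars are conjugate because $g=\langle Sw,\tilde w\rangle$. By (3.7)–(3.9),
$$c\le\|w_0\|_X\le C,\qquad\|w-w_0\|_X+\|\tilde w-w_0\|_X\le C\eta.$$

The function $g$ is $C^1$, and
$$g(\tau)-g(\tau')=\big\langle(S(\tau)-S(\tau'))w(\tau),\tilde w(\tau')\big\rangle.$$
Put $\alpha=\langle R_1w_0,w_0\rangle\in[c,C]$ and $\beta=\langle Dw_0,w_0\rangle\in\mathbb R$. Then (3.8) gives
$$g=g_0+O(\eta),\qquad\partial_sg=\alpha+O(\eta),\qquad\partial_tg=\nu\beta+O(\eta). \tag{3.10}$$
In particular, $g$ is Lipschitz on $\Omega$. It is real in case (a).

**Step 4. A lower bound for $g$.** Let $\zeta_j=\langle z_j,e_0\rangle=\langle e_j,Ze_0\rangle$. Pairing (3.6) with $\tilde w(\tau_j)$ gives
$$g(\tau_j)\zeta_j=\varepsilon b_j\,(1+O(\varepsilon)), \tag{3.11}$$
uniformly in $j$. By Bessel's inequality $\sum|\zeta_j|^2<\infty$, so $\sum b_j^2/|g(\tau_j)|^2<\infty$. Since $g$ is Lipschitz, the second part of (2.2) shows that $g$ has no zero in $\Omega$.

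We claim that
$$|g(\tau)|\ge c\,(\eta-|\tau|)\qquad(\tau\in\Omega). \tag{3.12}$$
We have $g_0-\mu\beta=\langle Rw_0,w_0\rangle\ge c$. Hence $|g_0|\ge c/2$ or $\mu|\beta|\ge c/2$.

In the first case, (3.12) follows from (3.10) for small $\eta$.

In the second case, consider the real-linear map $L\tau=\alpha s+\nu\beta t$. It is an isomorphism onto $\mathbb R$ in case (a), and onto $\mathbb C$ in case (b) because $\nu\notin\mathbb R$. In both cases $\|L^{-1}\|\le C$. For small $\eta$, (3.10) gives $\|L^{-1}g'-I\|\le\frac12$ on $\Omega$. By the contraction principle, $g(\Omega)$ contains the open ball with centre $g(\tau)$ and radius $(\eta-|\tau|)/(2\|L^{-1}\|)$. This ball omits $0$, which proves (3.12).

**Step 5. The contradiction.** Keep $\eta$ fixed and let $\varepsilon\to0$. Pair (3.6) with the vector $z_j-\zeta_jw(\tau_j)\in e_0^\perp$. By (3.9), this vector has norm at most $C\varepsilon^2b_j$. Hence (3.11), (3.12) and the first part of (2.2) imply
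$$\sum_{j\ge1}\|Ze_j\|^2\le C\varepsilon^2.$$
Also $\|ZP'\|\le C\varepsilon$. Since $Z$ is self-adjoint, $Z=\zeta e_0e_0^*+o(1)$ in norm, where $\zeta=\langle Ze_0,e_0\rangle$ is real and bounded.

Equation (3.4) now gives $\langle Ye_0,e_0\rangle=-\lambda^2\zeta+o(1)$. By (3.5) and Lemma 2.4,
$$c\|Ze_0\|_X^2\le\langle Ye_0,Ze_0\rangle=-\lambda^2\zeta^2+o(1).$$
Therefore $\|Ze_0\|_X\to0$.

For $\xi\ge q$ we have
$$|r(\xi,x_1)-r(x_0,x_1)|\le C\xi\,|x_0^{-p}-\xi^{-p}|.$$
Indeed, the left side is $O(|\xi-x_0|)$ on bounded sets and $O(\xi)$ at infinity. Using $r(x_0,x_1)=\lambda\mu$, we obtain
$$\|X^{-1/2}(R-\lambda\mu)e_0\|\le C\|Ze_0\|_X\to0.$$
Furthermore,
$$S(0)e_0=(R-\lambda\mu)e_0+\mu P'A^*e_0+E(0)e_0.$$
By (3.7), $\|X^{-1/2}S(0)e_0\|\to0$. It follows that $g(0)=\langle S(0)e_0,\tilde w(0)\rangle\to0$. But $|g(0)|\ge c\eta$ by (3.12), a contradiction. ∎

**Theorem 3.3.** *Let $p>1$.*

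(i) *If $A$ is compact, (1.1) has a solution for every $Q>0$.*

(ii) *If $A$ is self-adjoint, indefinite and not compact, (1.1) has no solution for some $Q>0$.*

(iii) *The conclusion of (ii) also holds if $0\in\operatorname{int}W(A)$ and $\operatorname{Im}(e^{i\phi}A)$ is noncompact for every real $\phi$. In the norm topology, these operators form an open dense subset of the open set $\{A:0\in\operatorname{int}W(A)\}$.*

*Proof.* (i) The linear map $T\mapsto A^*TA$ is a norm limit of finite-rank maps, so it is compact. Apply Schauder's theorem to $X\mapsto Q+A^*X^{-p}A$ on the set $Q\le X\le Q+\|A\|^2\|Q^{-1}\|^pI$.

(ii) Multiplying $A$ by a scalar of modulus one does not change (1.1). By Lemma 2.1, we may replace $A$ by $-A$ if necessary so that $W_e(A)$ contains some $\mu>0$. Since $A$ is indefinite, Theorem 3.2(a) applies.

(iii) By Lemma 2.1, $W_e(A)$ contains two points that are linearly independent over $\mathbb R$. After a rotation they have the form $\mu\pm\nu$, with $\mu>0$ and $\nu\notin\mathbb R$. Also $-\lambda\in W(A)$ for small $\lambda>0$. So Theorem 3.2(b) applies.

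Since $W(A)$ is convex, $0\in\operatorname{int}W(A)$ is equivalent to $\min_\phi\sup\operatorname{Re}(e^{i\phi}W(A))>0$. The second hypothesis says that the essential norm of $\operatorname{Im}(e^{i\phi}A)$ has a positive minimum over $\phi$. Both conditions are open.

For density, take an orthonormal sequence with $\langle Au_n,u_n\rangle\to\omega$. Add $\delta_0\sum u_{2n}u_{2n}^*+\delta_1\sum u_{2n+1}u_{2n+1}^*$ to $A$, where $\delta_0,\delta_1$ are small and $\omega+\delta_0,\omega+\delta_1$ are linearly independent over $\mathbb R$. ∎

**Remark 1.** Noncompactness alone is not enough. If $A$ is a scalar operator, functional calculus gives a solution for every $Q>0$. Theorem 3.3 does not classify all $A$. For example, it leaves open noncompact semidefinite operators and general compact perturbations of self-adjoint operators.

## 4. A sufficient condition for solvability of $X-A^*X^{-p}A=Q$ $(p>1)$

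This section provides the existence result that matches Theorem 3.2. Set
$$\theta=\frac p{p+1},\qquad x_*=\frac p{p-1},\qquad h(x)=1-\theta+\kappa_px^{-p}\quad(x>\theta).$$
Constants now depend only on $p$.

**Lemma 4.1.** *There is $c>0$ such that, whenever $X>\theta I$ and $\pm E\le X-\theta I$, the Fréchet derivative of $h$ satisfies*
$$\pm Dh(X)[E]\le h(X)-c\,\big(h(X)-h(x_*)I\big)^2.$$

*Proof.* Put $a=(p-1)/2$ and $b=(p+1)/2$. Decompose the function $k$ of (2.1) as follows.

| Range | $k(t)$ | $\beta(w)$ |
|---|---|---|
| $1<p\le2$ | $\cosh2at+\cosh t\,\dfrac{\sinh2at}{\sinh t}$ | $\cosh2aw+2a\cosh w$ |
| $2<p\le3$ | $2\cosh2at+\dfrac{\sinh(p-2)t}{\sinh t}$ | $2\cosh2aw+p-2$ |
| $p>3$ | $\dfrac t{\sinh t}\cdot\dfrac12\displaystyle\int_{-p}^pe^{st}ds$ | $\dfrac{\sinh pw}w$ |

By Lemma 2.3, in each case there is a finite positive measure $m$ on the strip $|\operatorname{Re}z|\le p$ with
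$$k(t)=\int e^{zt}\,dm(z),\qquad\beta(w)=\int\cosh(w\operatorname{Re}z)\,dm(z).$$

Suppose first that $X$ has finite spectrum, and put $U=X/x_*$. The divided-difference formula for the derivative and (2.1) give
$$Dh(X)[E]=-\kappa_p\int X^{-b}U^{z/2}EU^{-z/2}X^{-b}\,dm(z).$$
The hypothesis on $E$ implies
$$2|\langle Eu,u'\rangle|\le\langle(X-\theta)u,u\rangle+\langle(X-\theta)u',u'\rangle.$$
Apply this with $u=U^{-z/2}X^{-b}v$ and $u'=U^{\bar z/2}X^{-b}v$, and integrate. With $w=\log(x/x_*)$, the result is
$$\pm Dh(X)[E]\le\chi(X)h(X),\qquad\chi(x)=\frac{\kappa_p(x-\theta)\beta(w)}{x^{p+1}h(x)}=\beta(w)\frac{b-ae^{-w}}{b+ae^{pw}}. \tag{4.1}$$
Norm approximation from above by operators with finite spectrum extends (4.1) to all $X>\theta I$.

It remains to estimate $\chi$. For $p\le3$, comparison of Taylor coefficients gives
$$\beta(w)\le1+2a\cosh bw.$$
The constant terms are equal. For $p\le2$ and $j\ge1$, the required inequality is $1+(2a)^{2j-1}\le(1+a)^{2j}$, which holds because $2a\le1$. For $2<p\le3$, it is $2(2a)^{2j}\le2ab^{2j}$, which follows from $4a\le b^2$ and $2a\le b$.

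Let $\Delta(w)=be^{-aw}-ae^{-bw}$, which is positive for $x>\theta$. It increases for $w<0$ and decreases for $w>0$, with $\Delta(0)=1$ and $\Delta''(0)<0$. Since $\chi=\beta\Delta/(\Delta+2a\cosh bw)$,
$$1-\chi\ge\frac{p-1}p\,(1-\Delta)\qquad(p\le3).$$

For $p>3$, the inequalities $p/(2j+1)\le a$, $j\ge1$, give $\beta(w)\le b+a\cosh pw$. Hence $(1+aw)\beta(w)\le b+ae^{pw}$. Since $0<b-ae^{-w}\le1+aw$,
$$1-\chi\ge\frac{a(e^{-w}-1+w)}{1+aw}\qquad(p>3).$$

In every case, $1-\chi\ge c\min\{w^2,1\}$ on $x>\theta$. On that interval, $h\ge1-\theta$ and $|h-h(x_*)|\le C\min\{|w|,1\}$. Thus $(1-\chi)h\ge c\,(h-h(x_*))^2$, and (4.1) proves the lemma. ∎

**Theorem 4.2.** *Let $p>1$, $Q\ge qI>0$ and $\|A\|^2\le\kappa_pq^{p+1}$. On any Hilbert space, (1.1) has exactly one solution. The iteration $X_{n+1}=Q+A^*X_n^{-p}A$ converges to it in norm from every $X_0>0$.*

*Proof.* Replacing $(X,A,Q)$ by $(X/q,A/q^{(p+1)/2},Q/q)$, we may assume $q=1$. The set $\{X\ge I\}$ is complete in the metric
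$$\rho(X,Y)=d_T(X-\theta I,Y-\theta I).$$
The map $F(X)=Q+A^*X^{-p}A$ sends every $X>0$ into this set.

Let $X,Y\ge I$ and $\rho=\rho(X,Y)$. With $S=X-\theta I$ and $T=Y-\theta I$, the path
$$X_s=\theta I+S^{1/2}(S^{-1/2}TS^{-1/2})^sS^{1/2},\qquad0\le s\le1,$$
joins $X$ to $Y$ and satisfies $\pm\dot X_s\le\rho\,(X_s-\theta I)$.

For a unit vector $v$, put $y(s)=\log\big(\langle h(X_s)v,v\rangle/h(x_*)\big)$. The function $h$ lies between positive constants on $(\theta,\infty)$. Lemma 4.1 and the Cauchy–Schwarz inequality therefore give a constant $\sigma>0$ such that
$$|y'|\le\rho\,(1-\sigma^2y^2),\qquad\sigma|y|<1.$$
So $\operatorname{artanh}(\sigma y)$ changes by at most $\sigma\rho$ along the path. Since $|\tanh u-\tanh u'|\le2\tanh(|u-u'|/2)$, we obtain
$$d_T(h(X),h(Y))\le\psi(\rho):=\frac2\sigma\tanh\frac{\sigma\rho}2. \tag{4.2}$$

Put $M=A/\sqrt{\kappa_p}$ and $\delta=1-\|M\|^2\ge0$. Then
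$$F(X)-\theta I=Q_1+M^*h(X)M,\qquad Q_1=Q-\theta I-(1-\theta)M^*M\ge(1-\theta)\delta I.$$
For $0<u\le h(1)$ and $u_0\ge(1-\theta)\delta$, the derivative of $\log(u_0+u)$ with respect to $\log u$ is at most
$$L_\delta=\frac{h(1)}{h(1)+(1-\theta)\delta}\le1.$$
Applying this to quadratic forms and using (4.2) gives
$$\rho(F(X),F(Y))\le L_\delta\,\psi(\rho(X,Y)). \tag{4.3}$$
Lemma 2.2 completes the proof. ∎

## 5. Backward error and perturbation bound for $X-A^*X^{-p}A=Q$ $(p>1)$

**Theorem 5.1.** *Let $p>1$, $Q\ge I$ and $\delta=1-\|A\|^2/\kappa_p\ge0$, and let $X$ solve (1.1). For $\widetilde X\ge I$, put $\epsilon=\|Q+A^*\widetilde X^{-p}A-\widetilde X\|$. Then*
$$\|\widetilde X-X\|\le\epsilon+C_p\min\{\epsilon/\delta,\ \epsilon^{1/3}\}, \tag{5.1}$$
*where $C_p$ depends only on $p$, and the term $\epsilon/\delta$ is omitted if $\delta=0$.*

*If $\widetilde X$ solves the equation with coefficients $A+\Delta A$ and $Q+\Delta Q\ge I$, then (5.1) holds with $\epsilon$ replaced by $\|\Delta Q\|+(2\|A\|+\|\Delta A\|)\|\Delta A\|$.*

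*Proof.* Let $\rho=\rho(\widetilde X,X)$ and $\psi=\psi(\rho)$. Both $\widetilde X$ and $F(\widetilde X)$ are at least $I$, so $\rho(\widetilde X,F(\widetilde X))\le(p+1)\epsilon$. The triangle inequality, (4.3) and $\operatorname{artanh}u\ge u+u^3/3$ give
$$(1-L_\delta)\psi+\frac{\sigma^2}{12}\psi^3\le\rho-L_\delta\psi\le(p+1)\epsilon.$$
Since $1-L_\delta\ge c\delta$, it follows that $\psi\le C\min\{\epsilon/\delta,\epsilon^{1/3}\}$. By (4.2),
$$\|\widetilde X-X\|\le\epsilon+\|h(\widetilde X)-h(X)\|\le\epsilon+h(1)\psi.$$
This proves (5.1). For the last assertion, subtract the perturbed equation from the residual and use $\|\widetilde X^{-p}\|\le1$. ∎

**Remark 2.** With the same normalization, the perturbation bound in [11, Theorem 4.2] requires $\|A\|^2<1/p$. The range in Theorem 5.1 is larger by the factor $(p/(p-1))^{p+1}$. By the next theorem, no larger bound on $\|A\|$ guarantees even existence on Hilbert space.

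## 6. The exact threshold for $X-A^*X^{-p}A=Q$ $(p>1)$

**Theorem 6.1.** *Let $p>1$ and $\kappa>0$. Let $\mathcal H$ be separable and infinite-dimensional, let $e$ be a unit vector, and let $V$ be the unilateral shift. The following are equivalent.*

1. *$\kappa\le\kappa_p$.*
2. *Equation (1.1) is solvable whenever $\|A\|^2\le\kappa$ and $Q\ge I$.*
3. *It is solvable whenever $\|A\|^2\le\kappa$ and $Q=I$.*
4. *It is solvable for $A=\sqrt\kappa\,(I-2ee^*)$ and every $Q\ge I$.*
5. *It is solvable for $A=\sqrt\kappa\,V$ and every $Q\ge I$.*

*Proof.* Theorem 4.2 shows that (1) implies all the other statements. Suppose that $\kappa>\kappa_p$.

Statement (4) fails by Theorem 3.2(a), with $\lambda=\mu=\sqrt\kappa$ and $q=1$. Hence (2) fails too. Both $W(V)$ and $W_e(V)$ contain the open unit disc. So (5) fails by Theorem 3.2(b), with $\sqrt{\kappa_p}<\lambda=\mu<\sqrt\kappa$.

For (3), take $\kappa_p<\kappa'<\kappa$ and $A=\sqrt{\kappa'}(I-2ee^*)$. In the proof of Theorem 3.2 we may choose $e_0=e$ and let $e_1,e_2,\dots$ be an orthonormal basis of $e^\perp$. Then $P=I$, and the resulting $Q\ge I$ is within $C\eta$ of $(\kappa'/\kappa_p)^{1/(p+1)}I$. Taking $\kappa'$ close to $\kappa_p$ and then $\eta$ small, we obtain an unsolvable equation with $\|A\|^2+\|Q-I\|\le\kappa$.

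On $\mathcal H\oplus\mathcal H\cong\mathcal H$ put
$$\widehat A=\begin{pmatrix}A&0\\(Q-I)^{1/2}&0\end{pmatrix},\qquad\|\widehat A\|^2\le\kappa.$$
Any solution of $\widehat X-\widehat A^*\widehat X^{-p}\widehat A=I$ has the form $X\oplus I$, and $X$ then solves (1.1). So there is no such solution. ∎

## 7. Examples

**Example 7.1.** Nonexistence already occurs for real symmetric band matrices. On $\mathbb C\oplus\ell^2$ take $p=2$ and
$$A=\begin{pmatrix}-2&0\\0&2I\end{pmatrix},\qquad Q=\begin{pmatrix}1&f^*\\f&T\end{pmatrix},$$
where $T=I+\frac14(V+V^*)$ and $f=\varepsilon(3,0,-1,0,0,\dots)^{\mathsf T}$. There is no solution for sufficiently small $\varepsilon>0$. This can be checked without Section 3.

Put $\varphi(x)=x-4x^{-2}$, and define $\Phi$ by $\Phi(\varphi(x))=x+4x^{-2}$. Then $\Phi'(\varphi(x))=(x^3-8)/(x^3+8)$, so $\Phi''>0$ and $\Phi'(1)=0$. If $X$ is a solution, then for some $v\in\ell^2$,
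$$Z:=\varphi(X)=\begin{pmatrix}1&v^*\\v&T\end{pmatrix},\qquad\Phi(Z)_{21}=f.$$
Let $m$ be the spectral measure of $Z$ at the vector $1\oplus0$. The identity $(Z^n)_{21}=\sum_{i+j=n-1}(Z^j)_{11}T^iv$ and polynomial approximation in $C^1$ give
$$g(T)v=f,\qquad g(t)=\int\frac{\Phi(s)-\Phi(t)}{s-t}\,dm(s).$$
The spectrum of $Z$ stays in a fixed compact interval as $\varepsilon\to0$. Hence $g'\ge c>0$ on $[\frac12,\frac32]$.

In the spectral representation of $T$, the underlying measure is the semicircle law on $[\frac12,\frac32]$, and $f(t)=16\varepsilon(t-\frac12)(\frac32-t)$. Since $v=f/g$ is square integrable, $g$ has no zero inside this interval. Therefore
$$|g(t)|\ge c\min\{t-\tfrac12,\tfrac32-t\},\qquad\|v\|\le C\varepsilon.$$
The measure $m$ has mean $1$ and variance $\|v\|^2$. So $g(1)\to\Phi'(1)=0$ as $\varepsilon\to0$, contradicting $|g(1)|\ge c/2$.

Every leading $n\times n$ section of this equation has a solution $X_n$, by Brouwer's theorem. However these solutions are chosen, no subsequence of $X_n\oplus I$ converges strongly, because a strong limit would solve the operator equation.

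**Example 7.2.** The exponent $1/3$ in Theorem 5.1 cannot be increased when $\delta=0$, even for $2\times2$ matrices. Let
$$A=\sqrt{\kappa_p}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Q=I,\qquad f(x)=1+\kappa_px^{-p}.$$
The solution is $x_*I$. Since $f(x_*)=x_*$ and $f'(x_*)=-1$, we have $f(f(x))-x=O(|x-x_*|^3)$. Thus $\widetilde X=\operatorname{diag}(x,f(x))$ has residual $O(|x-x_*|^3)$, while its error is at least $|x-x_*|$.
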